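# How Much Does Momentum Help When Eigenvalues Are Complex? A Tight Sample Complexity Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Momentum is often added to linear stochastic approximation (SA) in the hope of saving samples. Ganesh, Deb, Thoppe and Budhiraja bounded the sample complexity of heavy-ball SA with constant parameters, for driving matrices with distinct real eigenvalues. They left open the treatment of complex eigenvalues and of time-varying parameters. We address both questions. For nonsymmetric, possibly non-diagonalizable matrices, we give an explicit momentum parameter and determine the worst-case sample complexity up to absolute constants, for every noise level and accuracy. The lower bound covers all heavy-ball and Nesterov schedules with nonnegative parameters. For strongly monotone problems, we find the exact minimax error of heavy ball at every iteration, and show that zero momentum attains it. Finally, we convert any momentum schedule, without knowledge of the problem, into a step-size schedule that is asymptotically at least as accurate on every stable linear problem.

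## 1 Introduction

Linear SA estimates $\theta^*=A^{-1}b$ from noisy values of $b-A\theta$, where $A\in\mathbb R^{d\times d}$. In temporal difference learning and in games, $A$ is not symmetric and its eigenvalues can be complex. We study the momentum iteration

$$\theta_{k+1}=\theta_k+\eta_k(\theta_k-\theta_{k-1})+\alpha_k\Big(b-A\big[\theta_k+\beta_k\eta_k(\theta_k-\theta_{k-1})\big]+M_{k+1}\Big),\tag{1}$$

where $\theta_{-1}=\theta_0$ and $M_{k+1}$ is noise. A *schedule* is any deterministic choice of $\alpha_k\ge0$, $\eta_k\ge0$ and $\beta_k\in[0,1]$. We impose no regularity on it, and $\eta_k$ may exceed one. The choice $\beta_k\equiv0$ is heavy ball (Polyak [1964]), $\beta_k\equiv1$ is the method of Nesterov [1983], and $\eta_k\equiv0$ is plain SA.

Ganesh et al. [2021] analyzed heavy ball with constant parameters when the eigenvalues of $A$ are distinct, real and positive. For small $\epsilon$, their Theorem 3.2 reaches mean squared error (MSE) $\epsilon$ in $\tilde O(C^2K/(\epsilon\lambda_{\min}^2))$ steps. Here $K$ is the noise level and $C$ measures the conditioning of the eigenvectors. Their Theorem 3.3 shows that the dependence on $K$, $\epsilon$ and $\lambda_{\min}$ is tight for small $\epsilon$. Their Remark 1 leaves open how to choose the momentum for complex eigenvalues, and their Section 6 asks for a finite-time analysis with varying parameters.

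### 1.1 Key Contributions

Let the symmetric part of $A$ have its spectrum in $[\mu,L]$, and let $\nu$ measure the skew-symmetric part as in Assumption 1 below. Let $\Lambda$ bound the initial squared error. Define

$$R=\frac{\sqrt{(L+\nu)(\mu+\nu)}}{\mu},\qquad \mathsf T(\epsilon)=\Big(R+\frac K{\mu^2}\Big)\ln\frac\Lambda\epsilon+\frac K{\mu^2\epsilon}.\tag{2}$$

- **Upper bound for MSE.** Restarted heavy ball with $\eta=1-4\sqrt{\alpha(\mu+\nu)}$ needs $O(\mathsf T(\epsilon))$ samples. Neither the dimension nor the eigenvectors enter the bound (Theorem 3.1 and Corollary 3.2).
- **Lower bound for MSE.** Every schedule needs $\mathsf T(\epsilon)/134$ samples (Theorem 3.3). The sample complexity is therefore $\Theta(\mathsf T(\epsilon))$, with no hidden logarithms. This is our main result.
- **Exact minimax error.** On the strongly monotone class, no heavy-ball schedule improves on plain SA by any amount, at any iteration (Theorem 3.4).
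- **Convergence rate.** A single rule removes the momentum from any schedule. On every stable problem it increases the MSE by a factor of at most $1+o(1)$ (Theorem 3.5).

## 2 Related Work

The closest work is Ganesh et al. [2021], together with its later version, Ganesh et al. [2023]. The latter treats the family (1), still with constant parameters and a diagonalizable matrix with real spectrum. Appendix A compares the bounds.

For symmetric problems, Mohammadi et al. [2022] establish trade-offs between convergence rate and stationary variance. Pan et al. [2024] obtain acceleration for heavy ball with decaying steps, and Morwani et al. [2026] bound its efficiency on consistent linear systems. For gradient problems, bounds of the form (2) with $\nu=0$ are known for other accelerated methods. See Ghadimi and Lan [2013] and Aybat et al. [2019], and Ilandarideva et al. [2023] for state-dependent noise. Our restart argument is borrowed from this literature. Ma and Zhang [2026] prove a lower bound for arbitrary heavy-ball schedules on noiseless smooth convex functions.

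Without noise, the link between momentum and elliptical spectra is classical (Manteuffel [1977], Azizian et al. [2020]). We use the ellipse argument in Theorem 3.3(ii). Part (i) needs a different argument, because its test matrices have only one pair of nonreal eigenvalues, which a general polynomial method can eliminate in two steps. Methods outside our family can be faster when rotation dominates. Examples are negative momentum (Zhang and Wang [2021]) and operator extrapolation (Kotsalis et al. [2022]).

Yuan et al. [2016] and Wang et al. [2024] compare momentum with rescaled stochastic gradient descent, under small steps and restrictions on the momentum. Theorem 3.5 has no such restrictions and allows nonsymmetric matrices. Its proof parametrizes step-sizes by their cumulative sum, as Li et al. [2026] and Bordelon and Mori [2026] do for symmetric problems. It also extends the passage-time recursion for birth–death chains (Keilson [1979]).

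## 3 Main Results

Write $x_k=\theta_k-\theta^*$. The symbol $\|\cdot\|$ denotes the Euclidean norm or the induced matrix norm.

### 3.1 Upper bound on Mean Squared Error

Let $A=S+W$, with $S$ symmetric and $W$ skew-symmetric.

**Assumption 1.** For some $0<\mu\le L$ and $\nu\ge0$, we have $\mu I\preceq S\preceq LI$ and $W^TW\preceq\nu S$.

**Assumption 2.** The noise is a martingale difference sequence for $\mathcal F_k=\sigma(\theta_j,M_j;\,j\le k)$. For some $K>0$, it satisfies $\mathbb E[\|M_{k+1}\|^2\mid\mathcal F_k]\le K(1+\|x_k\|^2)$ almost surely.

**Remark 1 (Discussion on the assumptions).** Assumption 2 is the noise assumption of Ganesh et al. [2021]. Assumption 1 holds whenever $S\succ0$, with $\nu=\|W\|^2/\mu$. It thus covers the mean matrices of on-policy temporal difference learning (Tsitsiklis and Van Roy [1997]). By Lyapunov's theorem, it also covers every matrix whose eigenvalues have positive real parts, after a change of basis. For normal $A$, the smallest $\nu$ is $\max_i(\operatorname{Im}\lambda_i)^2/\operatorname{Re}\lambda_i$.

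**Theorem 3.1.** *Suppose Assumptions 1 and 2 hold, and let $1/r\ge\max\{8R,\,10K/\mu^2\}$. Run heavy ball with*

$$\alpha=\frac{r^2(\mu+\nu)}{\mu^2},\qquad \eta=1-4\sqrt{\alpha(\mu+\nu)}.$$

*Then, for every $n\ge0$,*

$$\mathbb E\|x_n\|^2\le4e^{-rn/20}\,\mathbb E\|x_0\|^2+\frac{10rK}{\mu^2}.$$

Let $n^*(\epsilon)$ be the least $n$ for which some schedule guarantees $\mathbb E\|x_n\|^2\le\epsilon$ on all problems that satisfy Assumptions 1 and 2 and $\|x_0\|^2\le\Lambda$. The schedule may depend on $\mu,L,\nu,K,\Lambda$ and $\epsilon$.

**Corollary 3.2.** *For $0<\epsilon\le\Lambda/2$, we have $n^*(\epsilon)\le c\,\mathsf T(\epsilon)$ for an absolute constant $c$. A heavy-ball schedule attains this bound.*

**Proof.** See Appendix B.1 for both statements.

### 3.2 Lower bound on Mean Squared Error

**Theorem 3.3.** *Let $d\ge2$, $L\ge2\mu$, $\nu\ge0$, $K>0$ and $0<\epsilon\le\Lambda/2$.*

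*(i) We have $n^*(\epsilon)\ge\mathsf T(\epsilon)/134$, and hence*

$$n^*(\epsilon)=\Theta\left(\Big(\frac{\sqrt{(L+\nu)(\mu+\nu)}}{\mu}+\frac K{\mu^2}\Big)\ln\frac\Lambda\epsilon+\frac K{\mu^2\epsilon}\right).$$

*This remains true if the guarantee is required only for normal matrices with $\|W\|^2\le\mu\nu$.*

*(ii) Suppose $\nu\le L$. Over the full class of Assumptions 1 and 2, the same lower bound holds for every method*

$$\theta_{k+1}=\theta_0+\sum_{j\le k}h_{kj}(b-A\theta_j+M_{j+1})$$

*with deterministic real coefficients $h_{kj}$.*

**Proof.** See Appendix B.2.

**Remark 2 (Three regimes).** Plain SA with step $1/(2(L+\nu))$ contracts the noiseless error on the time scale $(L+\nu)/\mu$. Momentum replaces this scale by $R$.

| Size of the rotation | Order of $R$ | Ratio of the two scales |
|---|---|---|
| $\nu\le\mu$ | $\sqrt{L/\mu}$ | $\sqrt{L/\mu}$ |
| $\mu\le\nu\le L$ | $\sqrt{L\nu}/\mu$ | $\sqrt{L/\nu}$ |
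| $\nu\ge L$ | $\nu/\mu$ | $1$ |

By part (ii), even averaging and extragradient steps cannot improve the order in the first two regimes.

If only strong monotonicity and a norm bound are known, the best error of heavy ball can be computed exactly.

**Theorem 3.4.** *Let $d\ge2$ and $\bar L\ge\mu>0$. Consider all problems with $S\succeq\mu I$, $\|A\|\le\bar L$, $\|x_0\|^2\le\Lambda$ and noise satisfying Assumption 2. Define*

$$e_0=\Lambda,\qquad\frac1{e_{k+1}}=\frac1{e_k}+\frac{\mu^2}{K+(K+\bar L^2-\mu^2)e_k}.$$

*Plain SA with $\alpha_k=\mu e_k/(K+(K+\bar L^2)e_k)$ has $\mathbb E\|x_n\|^2\le e_n$ on all these problems, for all $n$. Conversely, on one fixed problem in this class, every heavy-ball schedule has $\mathbb E\|x_n\|^2\ge e_n$ for all $n$.*

**Proof.** See Appendix B.3.

**Remark 3 (The sign of the momentum).** The condition $\eta_k\ge0$ is needed. Take $\bar L=1$ and let $\mu,K\to0$. The hard matrix tends to a rotation by $\pi/2$, and $e_2\to\Lambda$. In contrast, the parameters $\alpha_0=1$, $\alpha_1=1/2$, $\eta_1=-1$ give $\mathbb E\|x_2\|^2\to\Lambda/2$.

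### 3.3 Convergence Rate

We now fix any matrix $A$ whose eigenvalues have positive real parts. We allow either of two noise models, each with an associated matrix seminorm.

- **(a)** All noises satisfying Assumption 2. Put $|X|_*=\sqrt K\,\|X\|$.
- **(b)** Martingale differences with a fixed conditional covariance $\Sigma\ne0$. Put $|X|_*=\|X\Sigma^{1/2}\|_F$.

For a schedule $\mathsf s$, let $\mathcal E_n(\mathsf s)$ be the supremum of $\mathbb E\|x_n\|^2$ over the noise model and over $\|x_0\|^2\le\Lambda$. Set

$$g(t)=|e^{-tA}|_*,\qquad J=\int_0^\infty g(t)\,dt.$$

**Theorem 3.5.** *There is an explicit map $\mathsf s\mapsto\mathsf s^\circ$ from $n$-step schedules to $n$-step schedules without momentum. It does not depend on $A$, $\Lambda$ or the noise, and it satisfies*

$$\mathcal E_n(\mathsf s^\circ)\le\big(1+O(n^{-1/2}\ln^2n)\big)\,\mathcal E_n(\mathsf s)\qquad\text{as }n\to\infty.$$

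*The implied constant depends on the problem but not on $\mathsf s$. Moreover,*

$$\mathcal E_n(\mathsf s)\ge\Big(\frac1\Lambda+\frac n{J^2}\Big)^{-1}\ \text{ for all }n\text{ and }\mathsf s,\qquad\lim_{n\to\infty}n\inf_{\mathsf s}\mathcal E_n(\mathsf s)=J^2.$$

**Proof.** See Appendix B.4.

**Remark 4.** For normal $A$ in model (a), we have $J^2=K/\min_i(\operatorname{Re}\lambda_i)^2$. Iterate averaging has asymptotic covariance $A^{-1}\Sigma A^{-T}$ (Polyak and Juditsky [1992]). Its trace is at most $K/\min_i|\lambda_i|^2$ when $\operatorname{tr}\Sigma\le K$. Complex eigenvalues can make this gap arbitrarily large, and no momentum schedule reduces it.

## 4 Proof Outline

### 4.1 Proof Outline of Theorem 3.1

We replace diagonalization by a Lyapunov function built from the discrete mechanical energy. The skew-symmetric part feeds energy into the iteration, and friction $1-\eta$ of order $\sqrt{\alpha\nu}$ absorbs it. Applying the Lyapunov inequality to the impulse response bounds both the bias and the variance.

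### 4.2 Proof Outline of Theorems 3.3–3.5

The bias is $p_n(A)x_0$ for a polynomial $p_n$. The key fact is that, for every schedule, all roots of $p_n$ lie in the sector $|\arg\lambda|<\pi/6$. When $\nu$ is large, a conjugate pair of such roots reduces $|p_n|$ at $\mu+i\sqrt{\mu\nu}$ only if its modulus is at least of order $\nu$. Many such roots are then needed, and they make $p_n$ large on the negative axis. Chebyshev's growth bound turns this into a lower bound on the degree.

For Theorem 3.4, we rewrite heavy ball on a rotation as plain SA with complex step-sizes. Their imaginary parts always have the unfavourable sign, so replacing each step-size by its modulus does not increase the error.

For Theorem 3.5, we express $e^{-tA}$, up to a bias term, as a nonnegative mixture of the noise coefficients of (1). The mixing weights depend only on the schedule, and they determine the steps of $\mathsf s^\circ$.

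## 5 Concluding Remarks

Momentum can accelerate linear SA with complex eigenvalues, and the single parameter $\nu$ determines by how much. Restarted heavy ball attains the best order available to any schedule in (1). On a fixed problem the benefit is transient: as the target error tends to zero, momentum does not improve even the leading constant.

## 6 Future Work

Our results concern deterministic schedules and martingale difference noise. Data-dependent parameters and Markov noise are not covered. We also do not know whether the exact formula in Theorem 3.4 extends to Nesterov's method.

## References

N. S. Aybat, A. Fallah, M. Gürbüzbalaban, and A. Ozdaglar. A universally optimal multistage accelerated stochastic gradient method. *NeurIPS*, 2019.

W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien, and G. Gidel. Accelerating smooth games by manipulating spectral shapes. *AISTATS*, 2020.

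B. Bordelon and F. Mori. Theory of optimal learning rate schedules and scaling laws for a random feature model. arXiv:2602.04774, 2026.

S. Ganesh, R. Deb, G. Thoppe, and A. Budhiraja. Does momentum help? A sample complexity analysis. arXiv:2110.15547, 2021.

S. Ganesh, R. Deb, G. Thoppe, and A. Budhiraja. Does momentum help in stochastic optimization? A sample complexity analysis. *UAI*, 2023.

S. Ghadimi and G. Lan. Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization, II. *SIAM J. Optim.*, 23, 2013.

S. Ilandarideva, A. Juditsky, G. Lan, and T. Li. Accelerated stochastic approximation with state-dependent noise. arXiv preprint, 2023.

J. Keilson. *Markov Chain Models: Rarity and Exponentiality*. Springer, 1979.

G. Kotsalis, G. Lan, and T. Li. Simple and optimal methods for stochastic variational inequalities, I: Operator extrapolation. *SIAM J. Optim.*, 32, 2022.

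B. Li, Z. Wang, F. Chen, S. Zhao, R. Zheng, and L. Wu. Optimal learning rate schedules under functional scaling laws: Power decay and warmup–stable–decay. arXiv:2602.06797, 2026.

J. Ma and J. Zhang. A lower bound for the heavy-ball method on smooth convex functions. arXiv:2609.08656, 2026.

T. A. Manteuffel. The Tchebychev iteration for nonsymmetric linear systems. *Numer. Math.*, 28, 1977.

H. Mohammadi, M. Razaviyayn, and M. R. Jovanović. Tradeoffs between convergence rate and noise amplification for momentum-based accelerated optimization algorithms. arXiv:2209.11920, 2022.

D. Morwani, A. Meterez, P. Nair, and S. Kakade. Compute efficiency and serial runtime tradeoffs for stochastic momentum methods. arXiv:2606.19179, 2026.

Y. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Math. Dokl.*, 1983.

R. Pan, Y. Liu, X. Wang, and T. Zhang. Accelerated convergence of stochastic heavy ball method under anisotropic gradient noise. *ICLR*, 2024.

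B. T. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.*, 4, 1964.

B. T. Polyak and A. B. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.*, 30, 1992.

T. J. Rivlin. *Chebyshev Polynomials*, second edition. Wiley, 1990.

J. N. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Trans. Automat. Control*, 42, 1997.

R. Wang, S. Malladi, T. Wang, K. Lyu, and Z. Li. The marginal value of momentum for small learning rate SGD. *ICLR*, 2024.

K. Yuan, B. Ying, and A. H. Sayed. On the influence of momentum acceleration on online learning. *JMLR*, 17, 2016.

G. Zhang and Y. Wang. On the suboptimality of negative momentum for minimax optimization. *AISTATS*, 2021.

# Appendix

## A Comparison with Ganesh et al.

Suppose $A=UDU^{-1}$, where $D$ is diagonal with entries in $[\mu,L]$. Normalize $\|U\|=1$ and put $\chi=\|U^{-1}\|$. The constant in Ganesh et al. [2021] is $C=\sqrt d\,\chi$. With the largest permitted step-size, the proof of their Theorem 3.2 gives a bound whose order is at least

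$$\Big(\sqrt{\frac L\mu}+\frac{C^2K}{\mu^2}+\frac{C^2K}{\mu^2\epsilon}\Big)\ln\frac{C^2\Lambda}\epsilon.$$

The process $U^{-1}x_k$ satisfies our assumptions with $\nu=0$, noise level $\chi^2K$ and initial bound $\chi^2\Lambda$. Since $\|x_k\|\le\|U^{-1}x_k\|$, Corollary 3.2 gives the order

$$\Big(\sqrt{\frac L\mu}+\frac{\chi^2K}{\mu^2}\Big)\ln\frac{\chi^2\Lambda}\epsilon+\frac{\chi^2K}{\mu^2\epsilon}.$$

Their setting is thus included, and the logarithm disappears from the leading term. In particular, the logarithm in their lower bound is specific to constant parameters.

Avoiding the change of basis can give a much larger gain. For $A=\left(\begin{smallmatrix}1&1\\0&1+\delta\end{smallmatrix}\right)$, we have $\chi\to\infty$ as $\delta\downarrow0$. Yet Assumption 1 holds for all $\delta\in[0,1]$ with $\mu=\nu=1/2$ and $L=3$.

## B Proof of Main Results

Throughout, $m_k=\mathbb E\|x_k\|^2$, $v_k=x_k-x_{k-1}$ and $\bar\mu=\mu+\nu$.

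### B.1 Proof of Theorem 3.1 and Corollary 3.2

Put $\gamma=1-\eta=4\sqrt{\alpha\bar\mu}$. Since $\alpha(L+\nu)=r^2R^2\le1/64$, we have $\eta\in[1/2,1)$.

**A Lyapunov function.** Consider the noiseless recursion $v_{k+1}=\eta v_k-\alpha Ax_k$ with arbitrary $x_0$ and $x_{-1}$. Define

$$z_k=x_k-\eta x_{k-1},\qquad w_k=v_{k+1}+v_k,\qquad\sigma_k=\alpha x_k^TSx_k,$$

$$F_k=\|z_k\|^2-\|v_k\|^2,\qquad E_k=\tfrac{1+\eta}2\|v_k\|^2+\alpha x_k^TSx_{k-1}.$$

The identities $z_k=\gamma x_k+\eta v_k$ and $z_{k+1}=\gamma x_k+v_{k+1}$ give

$$F_{k+1}-F_k=-2\gamma\sigma_k+\gamma(1+\eta)\|v_k\|^2.$$

The recursion can also be written as $\frac{1+\eta}2(v_{k+1}-v_k)+\frac\gamma2w_k=-\alpha Ax_k$. Taking the inner product with $w_k=x_{k+1}-x_{k-1}$ gives

$$E_{k+1}-E_k=-\tfrac\gamma2\|w_k\|^2-\alpha w_k^TWx_k.$$

Let $V_k=F_k+4E_k$. Assumption 1 gives $4\alpha\|Wx_k\|\le\gamma\sqrt{\sigma_k}$, so $4\alpha|w_k^TWx_k|\le\frac\gamma2(\|w_k\|^2+\sigma_k)$. Therefore

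$$V_{k+1}-V_k\le\gamma\Big[-\tfrac32\sigma_k+(1+\eta)\|v_k\|^2-\tfrac32\|w_k\|^2\Big].$$

Next, $(1+\eta)v_k=w_k+\alpha Ax_k$ and $\alpha^2\|Ax_k\|^2\le2\alpha(L+\nu)\sigma_k\le\sigma_k/32$. Hence

$$(1+\eta)^2\|v_k\|^2\le\tfrac32\|w_k\|^2+3\alpha^2\|Ax_k\|^2\le\tfrac32\|w_k\|^2+\tfrac3{32}\sigma_k.$$

Since $\eta(1+\eta)\ge3/4$, we obtain

$$V_{k+1}-V_k\le-\gamma\big(\sigma_k+\tfrac34\|v_k\|^2\big).\tag{3}$$

To compare the right side with $V_k$, expand

$$V_k=\|z_k\|^2+(1+2\eta)\|v_k\|^2+4\sigma_k-4\alpha x_k^TSv_k.$$

Because $\alpha L\le1/64$, the last term is at most $(\sigma_k+\|v_k\|^2)/4$ in absolute value. Also, $\|z_k\|^2\le32(\bar\mu/\mu)\sigma_k+2\|v_k\|^2$. Thus

$$\|z_k\|^2+\|v_k\|^2\le V_k\le40\,\frac{\bar\mu}\mu\big(\sigma_k+\tfrac34\|v_k\|^2\big).\tag{4}$$

As $\gamma\mu/\bar\mu=4r$, inequalities (3) and (4) yield $V_{k+1}\le(1-r/10)V_k$.

**Bias and variance.** Define matrices by $Q_{-1}=0$, $Q_0=I$ and

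$$Q_{j+1}=((1+\eta)I-\alpha A)Q_j-\eta Q_{j-1}.$$

Apply the contraction to $x_j=Q_j\xi$, for which $V_0\le4\|\xi\|^2$. By (4), we have $\|z_j\|^2\le V_j$ and $\gamma^2\|x_j\|^2\le2V_j$. Since $\alpha/\gamma=r/(4\mu)$,

$$\|Q_j-\eta Q_{j-1}\|^2\le4\Big(1-\frac r{10}\Big)^j,\qquad\alpha^2\|Q_j\|^2\le\frac{r^2}{2\mu^2}\Big(1-\frac r{10}\Big)^j.$$

The noisy iteration with $x_{-1}=x_0$ has the solution

$$x_n=(Q_n-\eta Q_{n-1})x_0+\alpha\sum_{k<n}Q_{n-1-k}M_{k+1}.$$

Its terms are orthogonal in $L^2$. By Assumption 2 and induction, $m_n\le U_n$, where $U_0=4m_0$ and

$$U_{n+1}=\Big(1-\frac r{10}\Big)U_n+\frac{r^2K}{2\mu^2}(1+U_n)\le\Big(1-\frac r{20}\Big)U_n+\frac{r^2K}{2\mu^2}.$$

The inequality uses $rK/\mu^2\le1/10$. Iterating it proves Theorem 3.1.

**Restarts.** For $j=1,\dots,\lceil\log_2(\Lambda/\epsilon)\rceil$, set

$$\Lambda_j=2^{-j}\Lambda,\qquad\frac1{r_j}=8R+\frac{10K}{\mu^2}+\frac{20K}{\mu^2\Lambda_j}.$$

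Stage $j$ takes $\lceil56/r_j\rceil$ steps with the parameters given by $r_j$. Its first step uses zero momentum, which resets the velocity. If the stage starts with MSE at most $\Lambda_{j-1}$, it ends with MSE at most $4e^{-2.8}\Lambda_{j-1}+\Lambda_j/2\le\Lambda_j$. Finally, $R\ge1$ and $\sum_j1/\Lambda_j\le4/\epsilon$, so the total number of steps is $O(\mathsf T(\epsilon))$. ∎

### B.2 Proof of Theorem 3.3

**Polynomial representation.** Fix a schedule and a horizon $n$. By linearity,

$$x_n=p_n(A)x_0+\sum_{k<n}G_k(A)M_{k+1}.\tag{5}$$

Here $p_n$ and $G_k=G_{k,n}$ are real polynomials determined by the schedule, with $p_n(0)=1$ and $\deg p_n\le n$. For $s\in\mathbb C$, put $P_k=p_k(-s)$. Then $P_{-1}=P_0=1$ and

$$Y_k:=P_k+\beta_k\eta_k(P_k-P_{k-1}),\qquad P_{k+1}=P_k+\eta_k(P_k-P_{k-1})+\alpha_ksY_k.\tag{6}$$

The sequence $P_k$ also solves the scalar error recursion with $A=\lambda$ and inputs $M_{k+1}=(\lambda+s)Y_k$. Hence (5) gives

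$$P_n=p_n(\lambda)+(\lambda+s)\sum_{k<n}Y_kG_k(\lambda).\tag{7}$$

**Lemma B.1.** *For every schedule, all roots of $p_n$ lie in the sector $|\arg\lambda|<\pi/6$.*

**Proof.** See Appendix C.1.

Nonreal roots do occur. For $\beta_k=\eta_k=1$ and step-sizes $1,2,\frac32,0$, we get $p_4=1-13\lambda+33\lambda^2-24\lambda^3$, whose discriminant is $-843$.

**Test problems.** Identify the first coordinate plane with $\mathbb C$. For $\lambda=a+i\omega$, let $A_\lambda$ act as multiplication by $\lambda$ on this plane and by $a$ on its orthogonal complement. This matrix is normal. It satisfies Assumption 1 if $a\in[\mu,L]$ and $\omega^2\le\nu a$.

The *test problem at $\lambda$* has matrix $A_\lambda$, initial error $x_0=\sqrt\Lambda\in\mathbb C$ and noise $M_{k+1}=\xi_{k+1}\sqrt{K(1+|x_k|^2)}\in\mathbb C$. Here the $\xi_k$ are independent uniform signs. By (5),

$$m_n=\Lambda|p_n(\lambda)|^2+K\sum_{k<n}|G_k(\lambda)|^2(1+m_k).\tag{8}$$

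For part (i), suppose that $m_n\le\epsilon$ on the test problems at every $\lambda\in[\mu,L]$ and at $\lambda_0=\mu+i\sqrt{\mu\nu}$. Put $\ell=\ln(\Lambda/\epsilon)$. By (8), $|p_n|\le e^{-\ell/2}$ at all these points.

**Step 1: the noise terms.** Take $\lambda=\mu$. At $s=0$, identity (7) reads $1=p_n(\mu)+\mu\sum_kG_k(\mu)$. This identity and (8) hold at every horizon $j$. The Cauchy–Schwarz inequality therefore gives

$$\frac1{m_j}\le\frac1\Lambda+\sum_{k<j}\frac{\mu^2}{K(1+m_k)}=:\psi_j.$$

It follows that $\psi_j\le1/\Lambda+j\mu^2/K$ and $\psi_{j+1}\le(1+\mu^2/K)\psi_j$. Since $\psi_n\ge1/\epsilon$ and $\epsilon\le\Lambda/2$,

$$\frac K{\mu^2\epsilon}\le2n,\qquad\frac K{\mu^2}\,\ell\le n.\tag{9}$$

**Step 2: weak rotation.** We use Chebyshev's growth bound (Rivlin [1990]). A real polynomial of degree at most $n$ that is bounded by one in modulus on $[-1,1]$ is bounded in modulus by $\cosh(n\operatorname{arccosh}|t|)$ at every real $t$ with $|t|\ge1$. Since $\operatorname{arccosh}(1+2u)\le2\sqrt u$ and $L-\mu\ge L/2$, rescaling gives

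$$\ln|p_n(-y)|\le-\frac\ell2+2n\sqrt{\frac{2(y+\mu)}L}\qquad(y\ge0).\tag{10}$$

At $y=0$, this says $\ell\sqrt{L/\mu}\le4\sqrt2\,n$. If $\bar\mu\le32\mu$, then $R\le23\sqrt{L/\mu}$, and so $R\ell\le131n$.

**Step 3: strong rotation.** Suppose $\bar\mu>32\mu$. By Lemma B.1, $p_n(\lambda)=\prod_j(1-c_j\lambda)$ with at most $n$ factors and $|\arg c_j|<\pi/6$. The multiset of the $c_j$ is invariant under conjugation.

Let $c$ be one of these numbers, and put $t^2=|c\lambda_0|^2=|c|^2\mu\bar\mu$. Since $|\operatorname{Im}c|\le|c|/2$,

$$\begin{aligned}|1-c\lambda_0|^2\,|1-\bar c\lambda_0|^2&=(1+t^2-2\mu\operatorname{Re}c)^2-4\mu\nu(\operatorname{Im}c)^2\\&\ge(1+t^2)^2-4\mu|c|(1+t^2)-t^2\\&=1+(1+t^2)(t^2-4\mu|c|).\end{aligned}$$

If $|c|\ge4/\bar\mu$, the last expression is at least one. Otherwise $4\mu|c|<1/2$, and the expression is at least $1-4\mu|c|\ge e^{-8\mu|c|}$. Define

$$\Gamma=\sum_{j:\,|c_j|<4/\bar\mu}|c_j|.$$

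Multiplying over all $j$ gives $e^{-2\ell}\ge|p_n(\lambda_0)|^4\ge e^{-8\mu\Gamma}$. Thus $\ell\le4\mu\Gamma$.

We bound $\Gamma$ in two ways. First, $\Gamma\le4n/\bar\mu$ by definition. Second, every factor satisfies $|1+c_j\bar\mu/2|\ge1+|c_j|\bar\mu/4$. Using $\ln(1+u)\ge u/2$ on $[0,1]$, and then (10), we get

$$\frac{\bar\mu\Gamma}8\le\ln|p_n(-\bar\mu/2)|\le3n\sqrt{\bar\mu/L}.$$

These two bounds give $\ell\bar\mu/\mu\le16n$ and $\ell\sqrt{L\bar\mu}/\mu\le96n$. Since $R\le(\bar\mu+\sqrt{L\bar\mu})/\mu$, we obtain $R\ell\le112n$.

In both cases, adding (9) gives $\mathsf T(\epsilon)\le134n$. This proves (i).

**Step 4: general linear methods.** The methods in (ii) also satisfy (5) and (8). They satisfy $1=p_n(\mu)+\mu\sum_kG_k(\mu)$ as well, because the inputs $M_{k+1}=\mu x_0$ leave the iterates fixed. Hence (9) holds.

Put $a_0=(L+\mu)/2$, $a_1=(L-\mu)/2$ and $a_2=\sqrt{\nu a_1/2}$. Define

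$$\lambda(z)=a_0-\frac{a_1+a_2}2\,z-\frac{a_1-a_2}{2z}.$$

For $z=e^{it}$, we have $\operatorname{Re}\lambda=a_0-a_1\cos t\in[\mu,L]$ and

$$(\operatorname{Im}\lambda)^2=a_2^2\sin^2t\le\nu a_1(1-\cos t)\le\nu\operatorname{Re}\lambda.$$

These test problems are admissible, so $|p_n(\lambda(z))|\le e^{-\ell/2}$ on the unit circle. Also, $\lambda(z_0)=0$ at

$$z_0=\frac{a_0+\sqrt{L\mu+a_2^2}}{a_1+a_2}>1.$$

The function $z^{-n}p_n(\lambda(z))$ is holomorphic outside the unit disc, including at infinity. The maximum principle gives $\ell\le2n\ln z_0$. Using $a_1\ge L/4$, $a_2^2\ge\nu L/8$ and $\nu\le L$, we find

$$z_0-1\le\frac1{a_1}\Big(\mu+\frac{L\mu}{\sqrt{L\mu+a_2^2}}\Big)\le\frac{4\mu}L+\frac{12\mu}{\sqrt{L\bar\mu}}\le\frac{25}R.$$

Thus $R\ell\le50n$, which together with (9) proves (ii). ∎

### B.3 Proof of Theorem 3.4

For $a\ge0$, let $D(a)=1-2\mu a+\bar L^2a^2\ge0$. Direct minimization shows that

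$$e_{k+1}=\min_{a\ge0}\big\{D(a)e_k+a^2K(1+e_k)\big\},\tag{11}$$

and that the minimizer is the stated step-size. Every matrix in the class satisfies $\|I-aA\|^2\le D(a)$. The upper bound follows by induction.

For the lower bound, use the test problem at $\lambda=\mu+i\omega$, where $\omega=\sqrt{\bar L^2-\mu^2}$. We may assume $\omega>0$, because $m_n$ and $e_n$ are continuous in $\omega$.

Fix $n$. Starting from $u_n=1$ and $q_n=0$, define backwards

$$q_k=u_{k+1}+\eta_{k+1}q_{k+1},\qquad u_k=u_{k+1}-\alpha_k\lambda q_k.$$

The heavy-ball recursion gives

$$u_{k+1}x_{k+1}+\eta_{k+1}q_{k+1}v_{k+1}=u_kx_k+\eta_kq_kv_k+\alpha_kq_kM_{k+1}.$$

Summing over $k$ and using $v_0=0$ shows that $p_n(\lambda)=u_0$ and $G_k(\lambda)=\alpha_kq_k$.

We claim that $u_{k+1}\ne0$ and $\operatorname{Im}(q_k\bar u_{k+1})\ge0$ for all $k<n$. This is clear for $k=n-1$. If it holds at $k$, then $\zeta_k=\alpha_kq_k/u_{k+1}$ has nonnegative imaginary part. Since $\operatorname{Im}(1/\lambda)<0$, we get $u_k=(1-\lambda\zeta_k)u_{k+1}\ne0$. Moreover, for $k\ge1$,

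$$\operatorname{Im}(q_{k-1}\bar u_k)=\eta_k\operatorname{Im}(q_k\bar u_k)=\eta_k\big[\operatorname{Im}(q_k\bar u_{k+1})+\alpha_k\omega|q_k|^2\big]\ge0.$$

This proves the claim by backward induction.

Put $a_k=|\zeta_k|$. Then

$$|1-\lambda\zeta_k|^2=1-2\mu\operatorname{Re}\zeta_k+2\omega\operatorname{Im}\zeta_k+\bar L^2a_k^2\ge D(a_k).$$

Consequently,

$$|p_n(\lambda)|^2\ge\prod_{j<n}D(a_j),\qquad|G_k(\lambda)|^2\ge a_k^2\prod_{k<j<n}D(a_j).$$

Assume inductively that $m_k\ge e_k$ for all $k<n$. By (8), $m_n\ge f_n$, where $f_0=\Lambda$ and

$$f_{k+1}=D(a_k)f_k+a_k^2K(1+e_k).$$

Equation (11) gives $f_k\ge e_k$ for all $k\le n$. Hence $m_n\ge e_n$. ∎

### B.4 Proof of Theorem 3.5

Both noise models satisfy $|XY|_*\le\|X\|\,|Y|_*$ and

$$\mathbb E\big[\|XM_{k+1}\|^2\mid\mathcal F_k\big]\le|X|_*^2\,(1+\|x_k\|^2).\tag{12}$$

They also satisfy

$$\mathcal E_n(\mathsf s)\ge\Lambda\|p_n(A)\|^2+\sum_{k<n}|G_k(A)|_*^2.\tag{13}$$

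In model (b), this is an equality by (5). In model (a), take $M_{k+1}$ to be an independent uniform sign times $\sqrt K$ times a top right singular vector of $G_k(A)$.

**Lemma B.2.** *For each $k<n$, there is a probability measure $\pi_k$ on $[0,\infty)$, determined by the schedule and $n$, such that $Y_k/P_n=\int e^{-st}\pi_k(dt)$ for all $s\ge0$.*

**Proof.** See Appendix C.2.

**The lower bound.** Substitute $A$ for $\lambda$ in (7) and use $Y_0=1$. This gives

$$(sI+A)^{-1}=\sum_{k<n}\frac{Y_k}{P_n}G_k(A)+\frac{Y_0}{P_n}\,p_n(A)(sI+A)^{-1}.$$

By uniqueness of Laplace transforms, we obtain an identity of finite matrix-valued measures:

$$e^{-tA}\,dt=\sum_{k<n}G_k(A)\,\pi_k(dt)+p_n(A)\Big(\int_{[0,t]}e^{-(t-u)A}\pi_0(du)\Big)dt.$$

Taking total variation with respect to $|\cdot|_*$ on an interval $\mathcal I$ yields

$$\int_{\mathcal I}g\le\sum_{k<n}|G_k(A)|_*\,\pi_k(\mathcal I)+\|p_n(A)\|\int_{\mathcal I}g*\pi_0.\tag{14}$$

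The convolution $g*\pi_0$ has integral $J$ and is bounded by $\sup g$. With $\mathcal I=[0,\infty)$, Cauchy–Schwarz and (13) give $J^2\le(n+J^2/\Lambda)\,\mathcal E_n(\mathsf s)$. This is the stated lower bound.

**Schedules without momentum.** Put

$$h=n^{-1/2},\qquad B=\lceil\sqrt n\ln^2n\rceil,\qquad\delta_n=n^{-1/2}\ln^2n.$$

Assume $n>B$, which holds for large $n$. For the remaining $n$, let $\mathsf s^\circ$ consist of zero steps. For $0\le i<B$, let $\mathcal I_i=[ih,(i+1)h)$ and $g_i=\int_{\mathcal I_i}g$.

Given a probability measure $w$ on $[0,\infty)$, set

$$n_i=\lfloor(n-B)\,w(\mathcal I_i)\rfloor+1.$$

The schedule $\mathsf s_w$ takes $n_i$ plain steps of size $h/n_i$, for $i=B-1,\dots,0$ in this order. This uses at most $n$ steps, and any remaining steps have size zero.

**Lemma B.3.** *Uniformly in $w$,*

$$\mathcal E_n(\mathsf s_w)\le(1+O(\delta_n))\sum_i\frac{g_i^2}{n_i}+O(n^{-2}).$$

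**Proof.** See Appendix C.3.

For $w(dt)=g(t)\,dt/J$, the sum is at most $J^2/(n-B)$. Together with the lower bound, this proves $n\inf_{\mathsf s}\mathcal E_n(\mathsf s)\to J^2$.

**The conversion.** Define $\mathsf s^\circ=\mathsf s_w$ with $w=\frac1n\sum_k\pi_k$. This depends only on $\mathsf s$ and $n$. By (14), $g_i\le X_i+\|p_n(A)\|Z_i$, where

$$X_i=\sum_k|G_k(A)|_*\,\pi_k(\mathcal I_i),\qquad Z_i=\int_{\mathcal I_i}g*\pi_0.$$

Cauchy–Schwarz gives $X_i^2\le n\,w(\mathcal I_i)\sum_k|G_k(A)|_*^2\,\pi_k(\mathcal I_i)$. Since $n_i\ge\max\{1,(n-B)w(\mathcal I_i)\}$,

$$\sum_i\frac{X_i^2}{n_i}\le\frac n{n-B}\sum_k|G_k(A)|_*^2,\qquad\sum_i\frac{Z_i^2}{n_i}\le hJ\sup g.$$

The triangle inequality, Cauchy–Schwarz and (13) now give

$$\sum_i\frac{g_i^2}{n_i}\le\Big(\frac n{n-B}+\frac{hJ\sup g}\Lambda\Big)\mathcal E_n(\mathsf s)=(1+O(\delta_n))\,\mathcal E_n(\mathsf s).$$

Apply Lemma B.3. Its $O(n^{-2})$ term is absorbed because $\mathcal E_n(\mathsf s)\ge(1/\Lambda+n/J^2)^{-1}$. ∎

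## C Proof of Auxiliary Lemmas

The first two proofs use the ratios

$$\phi_k=\frac{P_{k-1}}{P_k},\qquad\rho_k=\frac{P_k}{Y_k},\qquad\tau_k=\frac{Y_k}{P_{k+1}}.$$

They satisfy $\phi_0=1$ and $\phi_{k+1}=\rho_k\tau_k$. From (6),

$$\frac1{\rho_k}=1+\beta_k\eta_k(1-\phi_k),\qquad\frac1{\tau_k}=1+\alpha_ks+\begin{cases}\eta_k(1-\phi_k),&\beta_k=0,\\[2pt]\dfrac{1-\beta_k}{\beta_k}(1-\rho_k),&\beta_k>0.\end{cases}\tag{15}$$

The induction in C.1 shows that no denominator vanishes for the values of $s$ we use.

### C.1 Proof of Lemma B.1

Let

$$\mathcal H=\{z:\operatorname{Re}(e^{-i\pi/3}z)\ge0\},\qquad\mathcal D=\{(1+z)^{-1}:z\in\mathcal H\}.$$

The set $\mathcal H$ is a convex cone that does not contain $-1$. We first show that

$$z_1,z_2\in\mathcal D\quad\Longrightarrow\quad1-z_1z_2\in\mathcal H.\tag{16}$$

Since $\operatorname{Re}(e^{-i\pi/3}/z_j)\ge1/2$, we can write $z_j=r_je^{i(a_j-\pi/3)}$ with $|a_j|<\pi/2$ and $0<r_j\le2\cos a_j$. Put $c=-\cos(a_1+a_2)$. Then $\operatorname{Re}(e^{-i\pi/3}z_1z_2)=r_1r_2c$, and we must show that this is at most $1/2$. This is clear if $c\le0$. If $c>0$, then

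$$r_1r_2c\le4c\cos a_1\cos a_2=2c\,\big(\cos(a_1-a_2)-c\big)\le2c(1-c)\le\tfrac12.$$

This proves (16). Because $1\in\mathcal D$, it also shows that $1-z\in\mathcal H$ for every $z\in\mathcal D$.

Fix $s\in\mathcal H$. We prove by induction that $P_k\ne0$ and $1-\phi_k\in\mathcal H$. Both statements hold at $k=0$. Suppose they hold at $k$. The first identity in (15) gives $Y_k\ne0$ and $\rho_k\in\mathcal D$. The second then gives $P_{k+1}\ne0$ and $\tau_k\in\mathcal D$. By (16), $1-\phi_{k+1}=1-\rho_k\tau_k\in\mathcal H$, which completes the induction.

Thus $p_n(-s)\ne0$ on $\mathcal H$. Since $p_n$ is real, the same holds on the conjugate half-plane. The two half-planes cover $|\arg s|\le5\pi/6$, and the lemma follows. ∎

### C.2 Proof of Lemma B.2

Let $\mathcal P$ be the set of Laplace transforms of probability measures on $[0,\infty)$. It contains $(1+as)^{-1}$ for every $a\ge0$. It is closed under products and countable convex combinations.

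Take $\phi\in\mathcal P$ and $a,c\ge0$, and put $\psi(s)=(1+as/(1+c))^{-1}$. Then

$$\frac1{1+as+c(1-\phi)}=\sum_{j\ge0}\frac{c^j}{(1+c)^{j+1}}\,\phi^j\psi^{j+1}\in\mathcal P.$$

Induction using (15) shows that $\phi_k,\rho_k,\tau_k\in\mathcal P$. Hence

$$\frac{Y_k}{P_n}=\tau_k\prod_{j=k+1}^{n-1}\rho_j\tau_j\in\mathcal P.\qquad∎$$

### C.3 Proof of Lemma B.3

Let $a_0,\dots,a_{n'-1}$ be the nonzero steps, each at most $h$. Put $t_k=\sum_{j\ge k}a_j$ and $T=t_0=Bh$. Choose $\kappa>0$ such that $\|e^{-tA}\|=O(e^{-\kappa t})$. Then $hT=O(\delta_n)$ and $e^{-\kappa T}=O(n^{-2})$. All constants below are independent of $w$.

For $\|X\|\le1$, the exponential series gives $\|(I-X)e^X-I\|\le\|X\|^2$. Hence, for large $n$,

$$\prod_{j=k}^{l-1}(I-a_jA)=D_{k,l}\,e^{-(t_k-t_l)A},\qquad\|D_{k,l}\|\le e^{\|A\|^2hT}=1+O(\delta_n).$$

Orthogonality and (12) give

$$m_l\le(1+O(\delta_n))\Big[\Lambda\|e^{-(T-t_l)A}\|^2+\sum_{k<l}a_k^2\,g(t_{k+1}-t_l)^2(1+m_k)\Big].\tag{17}$$

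Comparison with $\int_0^\infty e^{-2\kappa t}dt$ shows that $\sum_{k<l}a_k\,g(t_{k+1}-t_l)^2=O(1)$. Thus, for a constant $C_1$,

$$m_l\le C_1e^{-2\kappa(T-t_l)}+C_1h\Big(1+\max_{k<l}m_k\Big).$$

Once $C_1h\le1/2$, induction gives $m_l\le2C_1+1$ for all $l$. Substituting this bound back shows that $m_l=O(h)$ whenever $t_l\le T/2$.

Now take $l=n'$ in (17). The initial term and the terms with $t_k>T/2$ contribute $O(e^{-\kappa T})=O(n^{-2})$ in total. In all other terms, $1+m_k=1+O(h)$.

If step $k$ belongs to block $i$, then $a_k=h/n_i$ and $t_{k+1}\in\mathcal I_i$. The inequality $g(t)\le e^{\|A\||t-u|}g(u)$ implies $h\,g(t_{k+1})\le e^{h\|A\|}g_i$. Therefore

$$\sum_ka_k^2\,g(t_{k+1})^2\le e^{2h\|A\|}\sum_i\frac{g_i^2}{n_i}.$$

Substituting into (17) proves the lemma. ∎
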